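# TREE-CODED FILTER BANKS: RANDOMIZED BLIND SAMPLING NEAR THE LANDAU RATE WITH NEAR-OPTIMAL NOISE GAIN AND COST SUB-LOGARITHMIC IN THE GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near the minimum sampling rate, fast reconstruction and noise tolerance have come from different designs. Sparse-graph-coded filter banks reach a relative gap $\epsilon$ with order $\log(1/\epsilon)$ operations per sample, but their guarantee is noiseless. Dense random banks tolerate noise, but their known decoders cost a power of $1/\epsilon$. We obtain both properties from one *tree-coded filter bank*. At $1+\epsilon$ times the Landau rate, its mean squared error is at most $(1+\eta)(1+\epsilon)/\epsilon$ times the out-of-band energy. Reconstruction takes $O(\log^\beta(2/\epsilon))$ operations per sample. Here $\eta,\beta>0$ are arbitrary constants. A converse for all linear samplers shows that the factor $(1+\epsilon)/\epsilon$ is asymptotically the best possible for sparse spectra. The guarantee holds for each fixed signal, outside a sampler failure event of vanishing probability. It assumes exact arithmetic, sufficiently many active slices, and sufficiently long blocks of samples.

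***Index Terms***— Spectrum-blind sampling, noise folding, analog erasure codes, fast direct solvers.

## 1. INTRODUCTION

A signal with known frequency support of measure $f_L$ can be sampled at the Landau rate $f_L$ [1]. A single sampler that must distinguish all such signals, with supports unknown, needs rate $2f_L$ [2]. Öçal, Li and Ramchandran [3] brought erasure coding to this *spectrum-blind* problem. They draw a filter bank from a sparse-graph ensemble, and recover any fixed signal with high probability by peeling. The rate approaches $2f_L$, or $f_L$ with an oracle. With the degree distribution of [4], a relative gap $\epsilon$ costs order $\log(1/\epsilon)$ operations per sample.

Real spectra are never exactly sparse, and subsampling folds the out-of-band energy onto the active bands. The remedy proposed in [3] is the robust singleton detector of [5], which multiplies the rate by a logarithmic factor. This leaves open whether the efficiency of erasure codes near capacity can survive noise.

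Robustness near the Landau rate is well understood when computation is secondary. Least squares with a dense Gaussian bank has noise gain $(1+\epsilon)/\epsilon$, and analog coding studies such gains for general frames [6]. Message passing reaches the corresponding minimum rate robustly for signals with a known prior [7]. Fast sketches for block-sparse signals come within a constant factor of that rate [8]. To our knowledge, every earlier method that attains the Gaussian noise gain costs a power of $1/\epsilon$ per sample. For instance, independent dense blocks must have size of order at least $\epsilon^{-2}$ to absorb load fluctuations, and iterative solvers face a condition number of order $1/\epsilon$. Over finite fields even bounded complexity is possible [9], but those codes come with no control of noise amplification.

We reduce the cost exponentially. *Our bank attains the Gaussian noise gain to within a factor $1+\eta$, and its cost per sample grows more slowly in $1/\epsilon$ than that of noiseless peeling in [3].* This uses fast matrix multiplication across time. With ordinary matrix–vector products the cost is polylogarithmic in $1/\epsilon$. As in [3], the signal is fixed before the sampler is drawn, so the bound $2f_L$ does not apply. We need polynomially many active slices in $1/\epsilon$, and we process long blocks of samples.

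The construction draws on several known ideas. Pooling the fluctuations of small bins in a hierarchy appears in the erasure codes of Edmonds and Luby [10]. Discarding internal symbols is the puncturing of [9]. Our solver is a form of nested dissection [11], and a final clean-up step is a variant of Price's set-query algorithm [12]. The new ingredient is a hierarchy with narrow links in which the noise amplifications of the levels *telescope* to that of a single dense matrix.

### 1.1. Organization and Notation

Section 2 states the results and explains the idea. Section 3 constructs and analyzes the bank. Section 4 proves the converse.

Matrix norms are Frobenius norms. We write $A^*$ for the adjoint and $A^+$ for the pseudoinverse. A *standard Gaussian* array has independent $\mathcal{CN}(0,1)$ entries. Exact arithmetic operations, square roots, comparisons and look-ups of stored sampler parameters have unit cost.

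## 2. MAIN IDEA AND FORMULATION

Following [3], cut $[0,f_{\max})$ into $N$ slices of width $B$, and represent each slice by its baseband samples at rate $B$. A *block* is a matrix $X\in\mathbb C^{N\times J}$ whose row $x_j$ holds $J$ consecutive samples of slice $j$. Its columns are *snapshots*. A bank of filters that are constant on each slice, sampled at rate $B$, outputs $CX$ for a matrix $C$ of our choice.

Put $f_L=kB$, and define the out-of-band energy
$$\sigma_k^2(X)=\min_{|S|=k}\sum_{j\notin S}\|x_j\|^2 .$$
A union of $q$ intervals of total measure $f$ meets at most $f/B+2q$ slices. Fine slicing therefore covers every multiband signal, with $f_L$ arbitrarily close to $f$.

### 2.1. Sampling Framework and Main Results

A *scheme* of rate $f_s=mB$ consists of a random linear map of $X$ with $mJ$ outputs, and a decoder that returns $\widehat X$. It has *noise gain* $\Gamma$ and *failure probability* $\mathbb P_F$ if, for every $X$, there is an event $\Omega$ (depending measurably on $X$) such that
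$$\Pr(\Omega)\ge 1-\mathbb P_F,\qquad \mathbb E\big[\|\widehat X-X\|^2\,\mathbf 1_\Omega\big]\le\Gamma\,\sigma_k^2(X).$$
In particular, a block with at most $k$ active slices is recovered exactly with probability at least $1-\mathbb P_F$.

**Theorem 1.** *For all $\eta,\beta\in(0,1)$ there is a constant $c$ with the following property. Suppose that*
$$0<\epsilon\le1,\qquad N\ge k\ge(2/\epsilon)^c,\qquad J\ge(2/\epsilon)^c\,(N/k)\log N .$$
*Then there are schemes with*
$$f_s\le(1+\epsilon)f_L,\qquad \Gamma\le(1+\eta)\frac{1+\epsilon}{\epsilon},\qquad \mathbb P_F\le\frac{(2/\epsilon)^c}{k},$$
*whose decoders use at most*

*(a) $c\,kJ\log^8(2/\epsilon)$ operations, with ordinary matrix–vector products; or*

*(b) $c\,kJ\log^\beta(2/\epsilon)$ operations, with fast matrix multiplication.*

*Both counts include support detection and all computation that depends on the support.*

Part (b) amounts to $c\,f_L\log^\beta(2/\epsilon)$ operations per unit time, independently of $f_{\max}$ and $N$. Some condition on $J$ is necessary: for $J=1$, a constant noise gain requires order $k\log(N/k)$ samples [13].

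**Theorem 2.** *Let $1\le k\le m\le N-k$ and $\mathbb P_F\le1/2$. For every $J$, every scheme of rate $mB$ satisfies*
$$\Gamma\ \ge\ \big(1-\sqrt{2\mathbb P_F}\big)^2\cdot\frac{m+1}{m-k+1}\cdot\frac{N-m}{N-k}.$$

For $m=(1+\epsilon)k$, with $\epsilon k\to\infty$ and $\mathbb P_F\to0$, this bound is asymptotic to
$$\frac{1+\epsilon}{\epsilon}\Big(1-\frac{\epsilon f_L}{f_{\max}-f_L}\Big).$$
The last factor tends to one as either $\epsilon$ or $f_L/f_{\max}$ tends to zero. In both limits, Theorem 1 has the optimal leading constant up to the factor $1+\eta$.

### 2.2. The Design Through an Example

Take two bins with 120 Gaussian channels each, and suppose they receive 110 and 90 active slices. They have 10 and 30 spare dimensions. Mix the 240 outputs by a random unitary matrix and discard 12 of them. The total surplus falls from 40 to 28. The calculation in Lemma 1 shows that the expected squared norm of each reconstruction functional grows by exactly $40/28$.

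Repeating this on a tree makes the ratios telescope. Large groups need only a small relative surplus, since their loads concentrate. However, mixing all outputs at every node would be too expensive to undo.

So each node passes only a few random combinations of its outputs to its parent, and sends the rest directly to the samplers. It suffices that these combinations nearly preserve lengths on the node's space of *parity checks*. The dimension of that space is the surplus, which is roughly the square root of the load.

### 2.3. Tools

We use three known facts.

**(F1)** If $G$ is an $r\times(r+s)$ standard Gaussian matrix with $s\ge1$, then $\mathbb E(GG^*)^{-1}=I/s$ [14].

**(F2)** There is an absolute constant $C_0\ge1$ for which the following holds. Let $G$ be $\sqrt{g/u}$ times $u$ rows of a Haar unitary matrix of order $g$. Let $V$ be a fixed subspace, $0<\theta<1$ and $L>0$. If $\theta^2u\ge C_0(\dim V+L)$, then with probability at least $1-2e^{-L}$ we have $\|Gv\|^2\ge(1-\theta)\|v\|^2$ for all $v\in V$. This is the Johnson–Lindenstrauss bound combined with a net [15].

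**(F3)** For every $\beta>0$ there is $c'$ such that a $u\times u$ matrix and a $u\times J$ matrix with $J\ge u^{c'}$ can be multiplied in $O_\beta(u^{1+\beta}J)$ operations [16]. Strassen's algorithm [17] already gives $\beta=\log_27-2<0.81$ with $c'=1$.

## 3. TREE-CODED FILTER BANK DESIGN

The sampler has three independent parts. A forest of tree-coded banks takes almost all the samples. A small sparse-graph bank repairs the few trees that fail. A low-rate energy probe selects the support.

### 3.1. Filter Bank Response

Fix $0<\theta\le1/10$, to be chosen in terms of $\eta$, and put $\epsilon'=(1-5\theta)\epsilon$. The two parts of Theorem 1 use the following parameters, where $h$ is the least integer with $\alpha^h\le\epsilon'b^h$.

| Design | $(b,\alpha,\gamma)$ | $\theta_i$ | $\vartheta$ |
|---|---|---|---|
| (a) | $(4,2,2)$ | $\theta/(h+1)$ | $\theta/(h+1)$ |
| (b) | $(45,7,8)$ | $0.99^i\,\theta$ | $\theta$ |

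In both designs $h\ge1$ and $b^h\le45/\epsilon'^3$. Moreover,
$$\theta_i^2\alpha^{2i}\ge\vartheta^2b^i,\qquad \theta_i^2\gamma^i\ge\vartheta^2\alpha^i,\qquad \Theta:=\prod_{i=0}^h\frac{1+\theta_i}{1-\theta_i}\le e^{300\theta}.\tag{1}$$

Let $L=C_1\log(2/\epsilon)$, with $C_1$ large in terms of $\theta$. Put $t=\lceil3L/\vartheta^2\rceil$ and $\Lambda=\lceil4C_0/\vartheta^2\rceil$. A node at level $i$ has nominal load $n_i=b^it$, and we write $n=n_h$. Its nominal surplus $d_i$ and link width $u_i$ are
$$d_i=\alpha^it,\quad u_i=\min\{n_i+d_i,\ \Lambda\gamma^it\}\quad(i<h),\qquad d_h=\lfloor\epsilon'n\rfloor,\quad u_h=0.$$
The choice of $h$ gives $\alpha^ht\le d_h<bd_{h-1}$. For $1\le i\le h$, set
$$r_i=bd_{i-1}-d_i>0,\qquad g_i=bu_{i-1}-r_i .$$

We have $u_i\le g_i$. For $i=h$ this follows from $u_{h-1}\ge d_{h-1}$. For $i<h$, either $g_i=n_i+d_i$, or
$$g_i=\big(b\Lambda\gamma^{i-1}-(b-\alpha)\alpha^{i-1}\big)t\ge\Lambda\gamma^it.$$
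Since always $g_i\le n_i+d_i$, we also have
$$u_i=g_i\quad\text{or}\quad u_i=\Lambda\gamma^it\qquad(1\le i<h).\tag{2}$$

Until Section 3.5, assume that $n$ divides $k$.

**Definition 1** (Tree-coded ensemble)**.** *Take $k/n$ complete $b$-ary trees of height $h$, with leaves at level $0$.*

- *Each slice chooses one of the $k/t$ leaves uniformly, and a standard Gaussian column in $\mathbb C^{2t}$.*
- *A leaf forms the resulting $u_0=2t$ linear combinations of its slices and passes them to its parent.*
- *A node $\nu$ at level $i\ge1$ applies a Haar unitary matrix $U_\nu$ to its $bu_{i-1}$ inputs. It discards the first $r_i$ outputs, passes the last $u_i$ to its parent, and emits the others as samples.*

*All choices are independent.*

A tree has $2n$ leaf outputs and discards $\sum_i b^{h-i}r_i=n-d_h$ values. It therefore emits $n+d_h\le(1+\epsilon')n$ samples per snapshot. The forest acts as a fixed matrix on snapshots, so it is a filter bank of the kind described in Section 2.

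### 3.2. Oracle-based Reconstruction: Noise Gain

Suppose that the decoder is given a set $S$ of $k$ slices, chosen independently of the bank. Put $\tau=\sum_{j\notin S}\|x_j\|^2$.

For a node $\nu$ at level $i$, let $\ell_\nu$ count the slices of $S$ below it, and let $s_\nu=n_i+d_i-\ell_\nu$ be its actual surplus. At an internal node,
$$s_\nu+r_i=\sum_{\mu\text{ child of }\nu}s_\mu .\tag{3}$$
A tree is *balanced* if $|\ell_\nu-n_i|\le\theta_i\alpha^it$ at all its nodes. In that case
$$(1-\theta_i)d_i\le s_\nu\le(1+\theta_i)d_i .\tag{4}$$

The leaf outputs below $\nu$ form a space $\mathbb C^{2n_i}$. We associate the following maps with it.

- $A_\nu$ is the block-diagonal matrix of the Gaussian columns of $S$ below $\nu$.
- $Z_\nu$ maps leaf outputs to all values discarded at or below $\nu$.
- $E_\nu$, for $\nu$ not a root, maps leaf outputs to a rescaled copy of the values that $\nu$ passes up.

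Precisely, $E_\nu=I$ at a leaf. At an internal node put $E'_\nu=\bigoplus_\mu E_\mu$, the sum running over the children. For $i<h$ put $E_\nu=G_\nu E'_\nu$, where $G_\nu$ is $\sqrt{g_i/u_i}$ times the last $u_i$ rows of $U_\nu$.

Let $\mathcal K_\nu$ be the span of the adjoints of the first $r_i$ rows of $U_\nu$. It is a uniformly random subspace. Given $\mathcal K_\nu$, the restriction of $G_\nu$ to $\mathcal K_\nu^\perp$ has the law in (F2).

The space of *parity checks* at $\nu$ is
$$\mathcal P_\nu=\{w:\ Z_\nu w=0,\ A_\nu^*w=0\}.$$
For $j\in S$ below $\nu$, an *estimator of $j$ at $\nu$* is a vector $w$ with $Z_\nu w=0$ and $A_\nu^*w=e_j$.

To explain the name, let $F$ map the leaf outputs of a tree to its samples, and drop the subscript at the root. The network is unitary, so $FF^*=I$ and $F^*F+Z^*Z=I$. An estimator $w$ at the root thus satisfies $(FA)^*Fw=e_j$. If every $j$ in the tree has one, then $FA$ has full column rank and
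$$\|\text{row }j\text{ of }(FA)^+\|\le\|Fw\|=\|w\|.\tag{5}$$

**Lemma 1** (Telescoping)**.** *Condition on an assignment of $S$ to leaves under which a given tree is balanced. Almost surely, every node $\nu$ of this tree has $\dim\mathcal P_\nu=s_\nu$, and every $j\in S$ below $\nu$ has an estimator at $\nu$. For each $j\in S$ in the tree,*
$$\mathbb E\min_w\|E'_{\rm root}w\|^2\le\Theta\,\frac{b^h}{d_h},$$
*where $w$ ranges over the estimators of $j$ at the root.*

*Proof.* We use induction on the level, and also show that $E_\nu$ is injective on $\mathcal P_\nu$ when $\nu$ is not the root. Fix $j$. Let $a_\nu$ and $a'_\nu$ be the minima of $\|E_\nu w\|^2$ and $\|E'_\nu w\|^2$ over the estimators of $j$ at $\nu$.

At a leaf, $A_\nu$ is a $2t\times\ell_\nu$ standard Gaussian matrix with $2t-\ell_\nu=s_\nu\ge1$. The structural claims follow. Also $a_\nu=[(A_\nu^*A_\nu)^{-1}]_{jj}$, so $\mathbb Ea_\nu=1/s_\nu$ by (F1).

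Now let $\nu$ be internal, and condition on everything strictly below it. Write $r=r_i$ and $s=s_\nu$. By induction and (3), the space
$$V=E'_\nu\Big(\bigoplus_\mu\mathcal P_\mu\Big)$$
has dimension $r+s$. Let the columns of $Q$ be an orthonormal basis of $V$. Represent $\mathcal K_\nu$ as the column span of a standard Gaussian matrix $H$ with $r$ columns. Then $H^*Q$ is an $r\times(r+s)$ standard Gaussian matrix, and has rank $r$ almost surely.

The map $E'_\nu$ sends $\mathcal P_\nu$ bijectively onto $V\cap\mathcal K_\nu^\perp$, so $\dim\mathcal P_\nu=s$. For $i<h$, (2) shows that either $G_\nu$ is an isometry on $\mathcal K_\nu^\perp$, or $u_i\ge4d_i\ge s$. In both cases $E_\nu$ is almost surely injective on $\mathcal P_\nu$.

Let $\mu$ be the child containing $j$. Take an estimator attaining $a_\mu$, extend it by zero on the other children, and let $p$ be its image under $E'_\nu$. Minimality gives $p\perp V$, and $\|p\|^2=a_\mu$. The images under $E'_\nu$ of the estimators at $\nu$ are exactly the vectors $p+Qz$ with
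$$H^*Qz=-H^*p .$$
This system is solvable, so estimators exist. Because $p\perp V$, the vector $H^*p\sim\mathcal{CN}(0,a_\mu I_r)$ is independent of $H^*Q$. By (F1), the solution of least norm has expected squared norm $a_\mu r/s$. Therefore
$$\mathbb E[a'_\nu\mid\text{lower levels}]=a_\mu\,\frac{s_\nu+r_i}{s_\nu}.\tag{6}$$

Given $\mathcal K_\nu$, the map $G_\nu$ preserves the expected squared norm of each vector of $\mathcal K_\nu^\perp$. Hence $\mathbb Ea_\nu\le\mathbb Ea'_\nu$. Multiply (6) along the path from the leaf of $j$ to the root, and use (3) and (4):
$$\mathbb Ea'_{\rm root}\le\frac1{(1-\theta_0)d_0}\prod_{i=1}^h\frac{b(1+\theta_{i-1})d_{i-1}}{(1-\theta_i)d_i}\le\Theta\,\frac{b^h}{d_h}.\qquad\blacksquare$$

Lemma 1 measures an estimator only through the links. We next show that the links see almost all of its norm.

Let $\mathcal W_{\nu,j}$ be the span of $\mathcal P_\nu$ and the estimators of $j$ at $\nu$. Two estimators differ by a parity check, so in the setting of Lemma 1 this space has dimension $s_\nu+1$.

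Call a tree *good* if it is balanced, the almost-sure conclusions of Lemma 1 hold, and every node $\nu$ at a level $1\le i<h$ satisfies
$$\|E_\nu w\|^2\ge(1-\theta_i)\|E'_\nu w\|^2\quad\text{on }\mathcal P_\nu\text{ and on every }\mathcal W_{\nu,j}.\tag{7}$$
Otherwise call it *bad*. This splits $S$ into $S_{\rm good}$ and $S_{\rm bad}$.

**Lemma 2.** *If $C_1$ is large enough in terms of $\theta$, then*
$$\Pr\Big(|S_{\rm bad}|>\frac{\theta^2\epsilon k}{100}\Big)=O\Big(\frac{n^2}{\theta^4\epsilon^2k}\Big).$$

*Proof.* The load $\ell_\nu$ is binomial with mean $n_i$. By Chernoff's bound and (1), the balance condition fails at $\nu$ with probability at most
$$2\exp\big(-\theta_i^2\alpha^{2i}t/(3b^i)\big)\le2e^{-L}.$$

In a balanced tree, each space in (7) has dimension at most $3\alpha^it$. Its image under $E'_\nu$ lies in $\mathcal K_\nu^\perp$, and is determined by $\mathcal K_\nu$ and the lower levels. If $u_i=g_i$, then (7) is automatic. Otherwise (1) and (2) give
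$$\theta_i^2u_i\ge4C_0\alpha^it\ge C_0(3\alpha^it+L),$$
so (F2) bounds the failure probability for that space by $2e^{-L}$.

A tree has at most $2n$ nodes, and a balanced tree holds at most $2n$ slices of $S$. A tree is therefore bad with probability $\delta\le16n^2e^{-L}$. Since $n=O_\theta(\epsilon^{-3}h^2L)$, a large $C_1$ ensures $\sqrt\delta\le\theta^2\epsilon/400$. The load of a tree has second moment at most $4n^2$, so Cauchy–Schwarz gives
$$\mathbb E|S_{\rm bad}|\le2k\sqrt\delta\le\theta^2\epsilon k/200.$$

Resampling the leaf and column of one slice of $S$, or all the unitaries of one tree, affects at most two trees. The resulting change in $|S_{\rm bad}|$ has second moment $O(n^2)$. The Efron–Stein inequality gives $\operatorname{Var}|S_{\rm bad}|=O(kn^2)$, and Chebyshev's inequality finishes the proof. $\blacksquare$

On each good tree, the decoder estimates the slices of $S$ by least squares: it applies $(FA)^+$ to the samples.

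**Proposition 1.** *These estimates satisfy*
$$\mathbb E\sum_{j\in S_{\rm good}}\|\widehat x_j-x_j\|^2\le\Theta^2\,\frac n{d_h}\,\tau .$$

*Proof.* A vector of $\mathcal P_\nu$ restricts to a parity check on each child. A vector of $\mathcal W_{\nu,j}$ restricts to a vector of $\mathcal W_{\mu,j}$ on the child $\mu$ containing $j$, and to parity checks on the other children. In a good tree, induction using (7) therefore gives
$$\|E_\nu w\|^2\ge\prod_{l=1}^i(1-\theta_l)\,\|w\|^2$$
on all these spaces at level $i<h$. Hence every estimator at the root has $\|w\|^2\le\Theta\|E'_{\rm root}w\|^2$.

Let $D$ be the matrix that applies $(FA)^+$ on good trees and zero on bad trees. By (5) and Lemma 1,
$$\mathbb E\|D\|^2\le\Theta^2\,k\,b^h/d_h.\tag{8}$$

The error on $S_{\rm good}$ is $\sum_{l\notin S}Dc_lx_l$, where $c_l$ is the forest's column for slice $l$. Condition on the unitaries and on the choices made by the slices of $S$, which fixes $D$. The columns $c_l$ with $l\notin S$ are then independent and centered. Each has covariance $(t/k)I$, because its leaf is uniform among $k/t$ leaves and $FF^*=I$. The expected squared error is thus $(t/k)\,\tau\,\mathbb E\|D\|^2$. Now use (8) and $n=b^ht$. $\blacksquare$

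### 3.3. Oracle-based Reconstruction: Implementation

**Proposition 2.** *Given the loads, a tree can be tested for goodness and prepared for decoding in $n^{O(1)}$ operations. Applying $(FA)^+$ to $J$ snapshots then costs*

- *$O_\theta(nJ\log^8(2/\epsilon))$ operations in design (a);*
- *$O_{\theta,\beta}(nJ\log^\beta(2/\epsilon))$ operations in design (b), provided $J\ge(2/\epsilon)^c$ for a suitable $c=c(\theta,\beta)$.*

*Proof.* Unbalanced trees are rejected from their loads. In a balanced tree, goodness consists of $n^{O(1)}$ rank and semidefiniteness tests on matrices of order $O(n)$.

Fix a snapshot of samples $y$. Given trial values $z$ for the discarded outputs, running the network backwards produces the leaf outputs $F^*y+Z^*z$. By unitarity,
$$\|FAx-y\|^2=\min_z\|Ax-F^*y-Z^*z\|^2 .$$
We minimize over $x$ and $z$ by dynamic programming. Let $f_\nu(v)$ be the least residual within the subtree of $\nu$ when its upward link carries $v$. We claim that
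$$f_\nu(v)=\|T_\nu v-m_\nu\|^2+\text{a term independent of }v,$$
where $T_\nu$ is a $u_i\times u_i$ matrix that does not depend on $y$. At a leaf, take $T_\nu=I-A_\nu A_\nu^+$ and $m_\nu=0$.

At an internal node, the links from the children carry $U_\nu^*(z_\nu,y_\nu,v)$. Partition $(\bigoplus_\mu T_\mu)U_\nu^*=[M_1\ M_2\ M_3]$ accordingly, and stack the vectors $m_\mu$ into $\bar m$. We must minimize $\|M_1z_\nu+M_2y_\nu+M_3v-\bar m\|^2$ over $z_\nu$. A minimizer is
$$z_\nu=M_1^+(\bar m-M_2y_\nu-M_3v).\tag{9}$$
Put $\Pi=I-M_1M_1^+$, and take a thin QR factorization $\Pi M_3=QT_\nu$. The claim then holds with
$$m_\nu=Q^*\Pi(\bar m-M_2y_\nu).\tag{10}$$

All these matrices can be computed in $n^{O(1)}$ operations. An upward pass evaluates (10). A downward pass starts at the root, where $v$ is empty, and evaluates (9) and $U_\nu^*$. Finally, each leaf applies $A_\nu^+$ to its link values. The result is $(FA)^+y$, since the minimizing $x$ is unique.

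A node at level $i$ applies $O(1)$ fixed matrices of order $O(\Lambda\gamma^it)$. In design (a), $\Lambda=O_\theta(h^2)$ and $t=O_\theta(h^2L)$. The cost per snapshot is of order
$$\sum_{i=0}^h4^{h-i}(\Lambda2^it)^2=(h+1)\,n\Lambda^2t=O_\theta\big(n\log^8(2/\epsilon)\big).$$

In design (b), $\Lambda=O_\theta(1)$ and $t=O_\theta(\log(2/\epsilon))$. We may assume $\beta\le\log_27-2$, so that $8^{1+\beta}\le343/8<45$. Apply each matrix to all $J$ snapshots at once using (F3). The cost per snapshot is of order
$$\sum_{i=0}^h45^{h-i}(\Lambda8^it)^{1+\beta}=O_\theta(n\,t^\beta).\qquad\blacksquare$$

### 3.4. Peeling the Bad Trees

The remaining slices are few enough for a lightly loaded sparse-graph bank. Take three groups of $R=\lceil\theta\epsilon k\rceil$ channels. Each slice $j$ joins one uniformly random channel $\rho$ in each group, with a uniformly random coefficient $\phi_{j\rho}$ of modulus one. All choices are independent.

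The decoder sets $\widehat x_j=0$ for $j\notin S$, and subtracts its estimates on $S_{\rm good}$ from these channels. It then peels $S_{\rm bad}$, in an order that does not depend on the coefficients. This takes $O(kJ)$ operations.

**Lemma 3.** *Condition on the forest, and suppose $|S_{\rm bad}|\le\theta R/100$. Peeling completes with probability at least $1-1/R$. With $\Delta_j=x_j-\widehat x_j$,*
$$\mathbb E\Big[\mathbf 1_{\{\text{peeling completes}\}}\sum_{j\in S_{\rm bad}}\|\Delta_j\|^2\Big]\le\theta\sum_{l\notin S_{\rm bad}}\|\Delta_l\|^2 .$$

*Proof.* Put $s=|S_{\rm bad}|$. If peeling stalls, some $a\ge2$ bad slices occupy at most $a/2$ channels in each group. For a fixed set and a fixed group this has probability at most $2^a(a/R)^{a/2}$. The union bound gives
$$\sum_{a=2}^s\Big(\frac{es}a\Big)^a8^a\Big(\frac aR\Big)^{3a/2}\le\sum_{a=2}^s4^{-a}\Big(\frac aR\Big)^{a/2}\le\frac1R .$$

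If slice $j$ is peeled from channel $\rho$, then
$$\Delta_j=-\sum_{l\ne j,\ l\text{ in }\rho}(\phi_{l\rho}/\phi_{j\rho})\,\Delta_l .$$
Expand this recursion. It expresses $\Delta_j$ as a sum over paths $j=j_0,j_1,\dots,j_a,l$. Here the $j_i$ are distinct bad slices, $l\notin S_{\rm bad}$, and each slice after the first lies in the channel from which its predecessor was peeled. Such a path contributes $\pm\Delta_l$ times a monomial in the coefficients and their inverses.

Different slices are peeled from different channels, so the monomial determines the path. The contributions are therefore orthogonal when averaged over the coefficients.

In a given sequence $j_0,\dots,j_a,l$, all consecutive pairs share a channel with probability at most $(3/R)^{a+1}$. So the expected number of paths from $j$ to $l$ is at most $\sum_{a\ge0}s^a(3/R)^{a+1}\le6/R$. Summing over $j\in S_{\rm bad}$ gives the factor $6s/R\le\theta$. $\blacksquare$

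### 3.5. Blind Reconstruction

*Proof of Theorem 1.* First replace $k$ by the next multiple $k'$ of $n$, adding zero slices if necessary. We have $k'\le k+n$ and $\sigma_{k'}\le\sigma_k$. Note that $n$ is bounded by a power of $2/\epsilon$ that depends only on $\theta$.

The oracle is replaced by an energy probe. Let $\Psi$ be a $J\times p$ standard Gaussian matrix, with $p=\lceil C_2\theta^{-2}\log N\rceil$ for a large absolute constant $C_2$. Record $X\Psi$. These are $Np$ filter outputs, each sampled once per block. The hypothesis on $J$ makes $Np\le\theta\epsilon kJ$.

By the chi-squared tail bound, with probability at least $1-1/N$ each $\|x_j\Psi\|^2/p$ lies within a factor $1\pm\theta$ of $\|x_j\|^2$. Let $S$ consist of the $k'$ slices with the largest estimates. On this event,
$$\tau\le\frac{1+\theta}{1-\theta}\,\sigma_k^2(X).$$
The set $S$ is independent of the other two banks, so Sections 3.2–3.4 apply conditionally on $\Psi$.

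*Rate.* The number of samples per snapshot is at most
$$(1+\epsilon')k'+3\lceil\theta\epsilon k'\rceil+\theta\epsilon k'\le(1+\epsilon-\theta\epsilon)k'+3 .$$
This is at most $(1+\epsilon)k$ once $\theta\epsilon k\ge2n+3$, which holds for large $c$.

*Failure probability.* Let $\Omega$ be the event that the probe is accurate, that $|S_{\rm bad}|\le\theta R/100$, and that peeling completes. Lemmas 2 and 3 give $\Pr(\Omega^c)\le(2/\epsilon)^c/k$ for large $c$.

*Noise gain.* The error outside $S$ is $\tau$. Since $\epsilon'n\ge t\ge1/\theta$, we have $d_h\ge(1-\theta)\epsilon'n$. Proposition 1 and Lemma 3 yield
$$\Gamma\le\frac{(1+\theta)^2}{1-\theta}\Big(1+\frac{e^{600\theta}}{(1-\theta)(1-5\theta)\,\epsilon}\Big).$$
For $\theta$ small in terms of $\eta$, this is at most $(1+\eta)(1+1/\epsilon)$.

*Cost.* Selecting $S$ takes $O(Np)=O(kJ)$ operations. Counting loads and preparing the trees takes $kn^{O(1)}$ operations, which is $O(kJ)$ for large $c$. Peeling takes $O(kJ)$. Proposition 2, summed over the $k'/n$ trees, gives (a) and (b). $\blacksquare$

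## 4. CONVERSE AND CLOSING REMARKS

The proof uses a Gaussian prior and a leave-one-out average of the kind used in column subset selection [18].

*Proof of Theorem 2.* Regard $X$ as a vector. By changing the output basis, and giving the decoder more information if the rank is deficient, we may assume that the sampler $\Phi$ has $mJ$ orthonormal rows. Let $\Phi_j$ be its $J$ columns for slice $j$.

Choose a uniformly random $k$-set $S$. Give $X$ independent centered complex Gaussian entries, of variance $P$ on $S$ and variance $1$ elsewhere. Then $\mathbb E\sigma_k^2(X)\le(N-k)J$.

Condition on the scheme's randomness, on $S$, and on the samples. Then $X$ is Gaussian on a translate of $V=\ker\Phi$. Write $\Pi_V$ and $\Pi_S$ for the orthogonal projections onto $V$ and onto the slices in $S$. As $P\to\infty$, the trace $T_P$ of the conditional covariance increases to
$$T=\operatorname{tr}\big(I_V-\Pi_V\Pi_S\Pi_V\big)^{-1},$$
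with $T=\infty$ in the singular case. The operator $\Pi_V\Pi_S\Pi_V$ has the same nonzero eigenvalues as $I-\Phi_S^*\Phi_S$. Hence
$$T=(N-m-k)J+\operatorname{tr}(\Phi_S^*\Phi_S)^{-1}.$$

For a set $S'$, let $Q_{S'}$ project onto the orthogonal complement of the range of $\Phi_{S'}$. Put $Y=\sum_{j\in S}\|Q_{S\setminus j}\Phi_j\|^2$ if $\Phi_S$ has full column rank, and $Y=0$ otherwise. In the first case, the diagonal blocks of $(\Phi_S^*\Phi_S)^{-1}$ are $(\Phi_j^*Q_{S\setminus j}\Phi_j)^{-1}$. The inequality between arithmetic and harmonic means gives
$$\operatorname{tr}(\Phi_S^*\Phi_S)^{-1}\ge(kJ)^2/Y .$$
If $|S'|=k-1$ and $\Phi_{S'}$ has full column rank, then
$$\sum_{j\notin S'}\|Q_{S'}\Phi_j\|^2=\operatorname{tr}Q_{S'}=(m-k+1)J.$$
Averaging over $S'$ and $j$ yields
$$\mathbb EY\le\frac{k(m-k+1)J}{N-k+1}.\tag{11}$$

It remains to allow for failure. Let $q$ be the conditional probability of $\Omega^c$, and put $\varphi=(1-\sqrt{2q})_+$. Then $\mathbb E\varphi\ge\kappa:=1-\sqrt{2\mathbb P_F}$. A circular Gaussian vector $W$ with any mean satisfies $\mathbb E\|W\|^4\le2(\mathbb E\|W\|^2)^2$. Apply this conditionally to $W=X-\widehat X$, and use Cauchy–Schwarz on $\Omega^c$. This gives
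$$\Gamma(N-k)J\ge\mathbb E[\varphi T_P].$$

For $\lambda>0$, the variable $T'=(N-m-k)J+(kJ)^2/(Y+\lambda)$ is bounded and at most $T$. So $\mathbb E(T'-T_P)_+\to0$ as $P\to\infty$. By Cauchy–Schwarz, $\mathbb E[\varphi/(Y+\lambda)]\ge\kappa^2/(\mathbb EY+\lambda)$. Let $P\to\infty$ and then $\lambda\to0$. With (11) and $N\ge m+k$, we obtain
$$\Gamma(N-k)\ge\kappa^2\Big(N-m-k+\frac{k(N-k+1)}{m-k+1}\Big)=\kappa^2\,\frac{(N-m)(m+1)}{m-k+1}.\qquad\blacksquare$$

The result also has a reading in coding theory. The forest and the peeling bank together form the parity-check matrix of a complex erasure code of length $N$ and redundancy at most $(1+\epsilon)k$. Suppose that a fixed set of $k$ symbols is erased, and that the others are perturbed by noise independent of the code. Starting from the syndrome, Sections 3.2–3.4 restore the erased symbols with the noise gain and amortized cost of Theorem 1.

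The constants here are large, and we have not analyzed rounding errors or non-ideal filters. We also do not know whether the optimal noise gain is compatible with a cost that stays bounded as $\epsilon\to0$. In design (b), the only source of growth is the leaf size $t$, which must be of order $\log(1/\epsilon)$ to make overloads rare.
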